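# The Exact Regret of Asynchronous Online Gradient-Push under Poisson Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

The AD-OGP algorithm of Jiang, Zhang, Gu and Zhu has $O(\sqrt T)$ regret when delays and the gaps between a learner's updates are bounded. We determine its regret when the learners follow independent Poisson clocks, with no delays, on any fixed connected undirected graph with at least two nodes. With the best loss-independent step sizes, the expected worst-case regret is **never** $O(\sqrt T)$. It is $\Theta(\sqrt{T\log T})$ if all clock rates are equal. Otherwise it is $\Theta((T\log^{b-1}T)^{1/(1+\kappa)})$, where $\kappa\in(0,1)$ and the integer $b\ge1$ depend on the graph and the rates. In the second case, the lower bound holds for every feasible local update that leaves the model unchanged on a zero loss. We also find the exact fraction of its weight that a learner must retain to recover $O(\sqrt T)$ for all speed ratios up to a given bound.

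## 1 Introduction

Asynchronous Decentralized Online Gradient-Push (AD-OGP) [1] lets fast learners proceed without waiting for slow ones. Its analysis assumes that every learner updates at least once in any $\Gamma_d$ events, and its regret bound is exponential in $\Gamma_d$. The standard random model of asynchrony gives each learner a Poisson clock [2]. There the longest gap has order $\log T$, but long gaps are exponentially rare. One might therefore expect a finer analysis to give $O(\sqrt T)$.

We show that this fails on every graph and for every choice of rates, even without delays. Our results give the following optimal regrets.

| Network and clock rates | Regret of AD-OGP |
|---|---|
| Any connected graph, equal rates | $\Theta(\sqrt{T\log T})$ |
| Any ring, one learner twice as fast as the others | $\Theta(T^{0.613\ldots})$ |
| Two learners, speed ratio 10 | $\Theta(T^{0.879\ldots})$ |
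| Any connected graph, one increasingly slow learner | exponent of $T$ tends to 1 |

The cause is that a group of learners loses push-sum weight while its neighbors are silent. A feasible update by a learner of weight $y$ moves the network average by only $O(y)$. Feedback that arrives at such moments is therefore mostly lost.

Section 2 reviews earlier work, and Section 3 states the results. Sections 4, 5 and 6 prove Theorem 1, Corollary 1 and Proposition 1, respectively.

## 2 Related Work

### 2.1 Decentralized Online Learning

The closest work is [1], from which we take the algorithm, the definition of regret, and the expansion of local models into past increments. Our lower bounds do not contradict its theorem. They show that its bounded-gap assumption cannot be replaced by exponential tails.

Hsieh et al. [3] analyze dual averaging with asynchronously forwarded gradients. Qiu, Zhang and Achddou [4] prove upper and lower bounds for decentralized learning with delayed feedback. These works measure the cost of late information. The loss studied here comes from the algorithm itself, as Proposition 1 shows.

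### 2.2 Push-Sum and Gradient-Push

Push-sum [5] underlies asynchronous optimization methods that are analyzed under bounded gaps [6, 7]. For averaging alone, Iutzeler, Ciblat and Hachem [8] prove exponential convergence under random broadcasts. Rezaienia et al. [9] bound $\mathbb E\log(1/y_i)$ for the push-sum weights on random graph sequences.

Our analysis adds three things. *First*, we determine the lower tail of the weights up to a constant factor. That random matrix products produce power laws goes back to Kesten [10]; we give a direct proof through a Harnack inequality. *Second*, we turn the tail into matching regret bounds. *Third*, our lower bounds cover arbitrary loss-independent step sizes and, for unequal rates, a much larger class of updates.

## 3 The Regret of AD-OGP under Poisson Clocks

### 3.1 Setting

Let $G=(V,E)$ be connected and undirected, with $V=\{1,\dots,m\}$, $m\ge2$, and degrees $d_i$. The clock rates $r_i>0$ are normalized to sum to one. The *schedule* $i_1,i_2,\dots$ of active learners is thus i.i.d. with law $r$.

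Learner $i$ holds a pair $(x_i,y_i)$, initially $(w_0,1)$, and predicts $w_i=x_i/y_i$. The decision set $\mathcal K\subset\mathbb R^n$ is closed and convex, contains $w_0$, and has diameter at most 2. Losses are convex and 1-Lipschitz on $\mathbb R^n$. The argument $(t)$ refers to the start of round $t$.

In round $t$, learner $i=i_t$ receives $g_t\in\partial f_t(w_i)$ and applies the weighted projection of [1]:
$$w^+=\Pi_{\mathcal K}(w_i-\eta_tg_t/y_i),\qquad x_i\leftarrow y_iw^+. \tag{1}$$
It keeps a fraction $a/(a+d_i)$ of its pair and sends a fraction $1/(a+d_i)$ to each neighbor, who adds it at once. We call $a>0$ the *self-weight*. **AD-OGP is the case $a=1$.**

Let $P_i$ be the column stochastic matrix of this broadcast, and let $\xi_t=y_i(w^+-w_i)$ be the increment. Stacking the models as rows gives
$$X(t+1)=P_{i_t}\big(X(t)+e_{i_t}\xi_t\big),\qquad y(t+1)=P_{i_t}y(t). \tag{2}$$
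The weights always sum to $m$. A broadcast replaces predictions by convex combinations of predictions, so they stay in $\mathcal K$. As in [1],
$$\mathbf{Regret}_j=\sum_{t=1}^Tf_t(w_j(t))-\min_{w\in\mathcal K}\sum_{t=1}^Tf_t(w).$$
Let $\mathcal R_j\ge0$ be its supremum over loss sequences, given the schedule. The *optimal regret* of learner $j$ is the infimum of $\mathbb E\mathcal R_j$ over step sizes $\eta_t\ge0$ that may depend on $T$ and the entire schedule, but not on the losses.

A *passive rule* replaces (1) by any method of choosing $w^+\in\mathcal K$, subject only to $w^+=w_i$ when $f_t\equiv0$. Adaptive step sizes, mirror steps and implicit steps are all passive.

Throughout, the constants in $c$, $C$, $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$ depend only on $G$, $r$ and $a$. We do not optimize this dependence.

### 3.2 Main Results

For a word $\omega=u_1\cdots u_k$ over $V$, put $P_\omega=P_{u_1}\cdots P_{u_k}$. Let $S$ be a nonempty, connected, proper subset of $V$. Write $\mathbf 1_S$ for its indicator row vector, $\partial S$ for its set of outside neighbors, and $r(\partial S)$ for their total rate. If $\omega$ avoids $\partial S$, define
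$$Z_S(\omega)=\max_u\,(\mathbf 1_SP_\omega)(u).$$
This measures how much weight stays in $S$ while its neighbors are silent. Let $Z_S$ be its value at the longest prefix avoiding $\partial S$ of an i.i.d. sequence with law $r$. Lemma 2 shows that
$$\kappa_S=\lim_{\varepsilon\to0}\frac{\log\Pr(Z_S\le\varepsilon)}{\log\varepsilon}\in(0,\infty).$$

Put $\kappa=\min_S\kappa_S$. Let $b$ be the largest length of a chain $S_1\subsetneq\dots\subsetneq S_b$ of minimizers. A learner is *critical* if it belongs to $S_1$ for some such chain. Define
$$R_T=\begin{cases}(T\log^{b-1}T)^{1/(1+\kappa)},&\kappa<1,\\ \sqrt{T\log^bT},&\kappa=1,\\ \sqrt T,&\kappa>1.\end{cases}$$

**Theorem 1.** *Fix $G$, $r$ and $a$, and let $T\to\infty$. In (b) and (c), let $\mathcal K=[-1,1]$.*

*(a) With $\eta_t\equiv1/R_T$, every learner $j$ has $\mathbb E\mathcal R_j\le CR_T$.*

*(b) Let $v$ be critical. With probability tending to one, $\mathcal R_v\ge cR_T$ for all loss-independent step sizes. For a deterministic constant step size, it suffices to repeat one loss $|w-w^*|$ that does not depend on the schedule.*

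*(c) If $\kappa<1$, then with probability tending to one, $\mathcal R_j\ge cR_T$ for every learner $j$ and every passive rule.*

Let $\rho=\max_{u\sim v}r_v/r_u$ be the largest speed ratio between neighbors.

**Corollary 1.** *Let $\mathcal K=[-1,1]$.*

*(i) If $a=1$ and the rates are equal, every learner has optimal regret $\Theta(\sqrt{T\log T})$.*

*(ii) If $a=1$ and the rates are not all equal, then $\kappa<1$ and every learner has optimal regret $\Theta(R_T)$. If also $\rho\le2$ or $m=2$, then $b=1$ and*
$$\kappa=\min_{v\in V}\frac{\log\big(1+\sum_{u\sim v}r_u/r_v\big)}{\log(1+d_v)}.$$

*(iii) For fixed $a$, if one rate tends to zero while the others keep their ratios, then $\kappa\to0$.*

*(iv) Fix $\rho_0\ge1$. The optimal regret is $O(\sqrt T)$ for all learners and all rates with $\rho\le\rho_0$ if and only if $a>\rho_0$.*

Thus AD-OGP sits exactly at the threshold when the rates are equal, and any heterogeneity pushes it past. No passive rule then improves on the order of (1).

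Passivity cannot be dropped from this statement. In the *deferred rule*, the active learner adds $g_t$ to a private buffer. If its weight is at least 1, it applies (1) to the buffered sum and empties the buffer. It broadcasts in either case.

**Proposition 1.** *For all $G$, $r$ and $a$, the deferred rule with $\eta=T^{-1/2}$ has $\mathbb E\mathcal R_j=O(\sqrt T)$ for every $j$.*

## 4 Proof of Theorem 1

The proof has three steps. We first find the lower tail of the weights by reading the schedule backward. We then bound the regret by a truncated reciprocal moment of the weights. Finally, we cut the schedule into independent episodes and construct losses that match this bound.

Every positive entry of every $P_i$ is at least $\gamma=\min(a,1)/(a+m)$. Put $c_0=\gamma^{m^2}$, and let $\sigma$ be the word $12\cdots m$ repeated $m$ times. The $P_i$ have positive diagonals, so the product over one sweep is positive on the diagonal and on all edges. Hence all entries of the product over $\sigma$, in either order, are at least $c_0$.

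For $\varepsilon,\eta\in(0,1]$, define
$$\Phi(\varepsilon)=\varepsilon^\kappa\log^{b-1}(e/\varepsilon),\qquad \Psi(\eta)=\eta+\eta\int_\eta^1\Phi(\varepsilon)\varepsilon^{-2}\,d\varepsilon.$$
As $\eta\to0$, $\Psi(\eta)$ has order $\Phi(\eta)$ if $\kappa<1$, order $\eta\log^b(1/\eta)$ if $\kappa=1$, and order $\eta$ if $\kappa>1$. In all cases,
$$T\Psi(1/R_T)\asymp R_T. \tag{3}$$
For any positive random variable $Y$,
$$\mathbb E\min(1,\eta/Y)=\eta\int_\eta^\infty\Pr(Y\le\varepsilon)\,\varepsilon^{-2}\,d\varepsilon. \tag{4}$$
So an upper or lower tail bound of order $\Phi$ gives the corresponding bound of order $\Psi(\eta)$ on this expectation.

### 4.1 Determine the Lower Tail of the Weights

For a row vector $h$, the map $h\mapsto hP_u$ changes only coordinate $u$, which becomes the weighted average
$$\frac{a\,h(u)+\sum_{v\sim u}h(v)}{a+d_u}.$$
The next lemma shows that, inside a connected set, these noncommuting matrices multiply almost like scalars.

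**Lemma 1.** *If the words $\omega,\omega'$ and the letter $u$ avoid $\partial S$, then*
$$\gamma^mZ_S(\omega)\mathbf 1_S\le\mathbf 1_SP_\omega\le Z_S(\omega)\mathbf 1_S,\qquad \gamma Z_S(\omega)\le Z_S(\omega u)\le Z_S(\omega),$$
$$\gamma^mZ_S(\omega)Z_S(\omega')\le Z_S(\omega\omega')\le Z_S(\omega)Z_S(\omega').$$

*Proof.* Letters outside $S\cup\partial S$ have no effect, so $h=\mathbf 1_SP_\omega$ has support $S$. We claim that $hP_u\le h$ for every $u\in S$.

This holds for $h=\mathbf 1_S$. Suppose it holds for $h$, and let $h'=hP_v\le h$ with $v\in S$. Then $(h'P_u)(u)\le(hP_u)(u)$. The right side equals $h'(u)$ if $u=v$, and is at most $h(u)=h'(u)$ otherwise. The claim follows by induction.

Consequently $h(u)\ge\gamma h(v)$ for adjacent $u,v\in S$. Connectivity gives the first pair of inequalities. The second pair follows from the averaging formula. The third follows by multiplying the first by $P_{\omega'}$. □

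**Lemma 2.** *There is $\kappa_S\in(0,\infty)$ such that $c\varepsilon^{\kappa_S}\le\Pr(Z_S\le\varepsilon)\le\varepsilon^{\kappa_S}$ for all $\varepsilon\in(0,1]$.*

*Proof.* Write $F(\varepsilon)=\Pr(Z_S\le\varepsilon)$. List $S$ in breadth-first order from a vertex adjacent to $\partial S$. This word has $Z_S(\omega)<1$. Repeating it shows that $F(\varepsilon)>0$ for all $\varepsilon>0$.

At the first prefix whose value is at most $\varepsilon$, the value lies in $[\gamma\varepsilon,\varepsilon]$. The strong Markov property and Lemma 1 give, with $\beta=\gamma^{m+1}$ and $\delta\in(0,1]$,
$$F(\beta\varepsilon\delta)\le F(\varepsilon)F(\delta)\le F(\varepsilon\delta).$$
The right inequality also gives $F(\beta)F(\varepsilon\delta)\le F(\beta\varepsilon\delta)$.

Put $\ell(x)=-\log F(e^{-x})$ and $L=-\log F(\beta)$. We have shown that the monotone function $\ell$ is subadditive and that $\ell-L$ is superadditive. By Fekete's lemma, $\kappa_S=\lim_{x\to\infty}\ell(x)/x$ exists and
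$$\kappa_Sx\le\ell(x)\le\kappa_Sx+L. \tag{5}$$
Since $Z_S>0$ almost surely, $\ell$ is unbounded. Hence $\kappa_S>0$. □

Now fix a learner $v$ and i.i.d. letters $u_1,u_2,\dots$ with law $r$. Set
$$h_0=e_v^\top,\qquad h_k=h_{k-1}P_{u_k},\qquad M_k=\max_uh_k(u).$$
The support of $h_k$ is connected. It changes exactly when the next letter lies in its boundary, and it then gains that vertex. Let $\tau$ be the first time the support is $V$. Then $\mathbb E\tau\le m/\min_ir_i$.

**Lemma 3.** *For all $k\ge0$ and $\varepsilon\in(0,1]$:*

*(a) $h_k\ge c_0M_k$ on the support of $h_k$.*

*(b) On $\{k<\tau\}$, $\Pr(M_\tau\le\varepsilon M_k\mid u_1,\dots,u_k)\le C\Phi(\varepsilon)$.*

*(c) If $v$ is critical, then $\Pr(M_\tau\le\varepsilon)\ge c\Phi(\varepsilon)$.*

*Proof.* Consider the ratio of the smallest positive entry to the largest. By Lemma 1, a phase of constant proper support loses at most a factor $\gamma^m$ in this ratio. A boundary letter preserves the maximum and loses at most a further factor $\gamma$. There are $m-1$ such phases, and after $\tau$ the ratio cannot decrease. This proves (a).

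By (a), if the current support is $S$, a word $\omega$ avoiding $\partial S$ multiplies the maximum by a factor in $[c_0Z_S(\omega),Z_S(\omega)]$. Hence
$$M_\tau/M_k\asymp\prod_S Z_S(\omega_S),$$
where $S$ runs over the proper supports visited from time $k$ on, and $\omega_S$ is the word read while waiting for a letter of $\partial S$. This word is independent of which boundary letter ends it. Given the chain of supports, the factors are therefore independent, with the laws of the $Z_S$.

By Lemma 2, replacing one factor by a variable with distribution function $\varepsilon^{\kappa_S}$ changes the lower tail of the product by at most a constant factor. To see this, condition on the other factors. After all replacements, minus the logarithm of the product is a sum of independent exponential variables with rates $\kappa_S$. Its tail at $x$ has order $e^{-\kappa'x}(1+x)^{b'-1}$, where $\kappa'$ is the smallest rate and $b'$ is its multiplicity.

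There are finitely many chains. Each has either $\kappa'>\kappa$, or $\kappa'=\kappa$ and $b'\le b$. This proves (b).

If $v$ is critical, a longest chain of minimizers containing $v$ can be refined to a chain that starts at $\{v\}$ and gains one boundary vertex at a time. That chain has positive probability, which proves (c). □

To return to the weights, fix $t\ge0$ and take $u_k=i_{t+1-k}$ for $k\le t$, followed by fresh letters. Then $y_v(t+1)=h_t\mathbf 1$. The maximum of $h_k$ is nonincreasing and its minimum is nondecreasing, so Lemma 3(a) gives
$$y_v(t+1)\ge c_0M_\tau\ \text{ always},\qquad y_v(t+1)\le mM_\tau\ \text{ if }t\ge\tau. \tag{6}$$

### 4.2 Derive the Upper Bound

Let $D_t=\max_{i,j}\|w_i(t)-w_j(t)\|$. Small weights and slow mixing are correlated, but Lemma 3(b) lets us control them together.

**Lemma 4.** *For a constant step size $\eta\le1$ and every $t$,*
$$\mathbb E\sup_{f_1,\dots,f_T}\Big[D_t+\max_v\min\big(2,\eta/y_v(t)\big)\Big]\le C\Psi(\eta).$$

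*Proof.* We treat round $t+1$, with the notation of (6). Projection is nonexpansive, so $\|\xi_s\|\le\eta$. Let $\bar w=\frac1m\sum_ix_i\in\mathcal K$. By (2),
$$w_v(t+1)-\bar w(t+1)=\frac1{y_v(t+1)}\sum_{k=1}^t\Big(h_k(u_k)-\frac{y_v(t+1)}m\Big)\xi_{t+1-k}.$$
The number $y_v(t+1)/m=h_k\,y(t+1-k)/m$ is a convex combination of the entries of $h_k$. Each bracket is therefore at most $\Delta_k=\max h_k-\min h_k$ in absolute value.

Since $\Delta_0=1$ and $\mathcal K$ has diameter at most 2, (6) yields
$$\|w_v(t+1)-\bar w(t+1)\|+\min\Big(2,\frac\eta{y_v(t+1)}\Big)\le C\sum_{k\ge0}\min\Big(1,\frac{\eta\Delta_k}{M_\tau}\Big).$$
The right side does not depend on the losses.

For $k<\tau$ we have $\Delta_k=M_k$. By Lemma 3(b) and (4), these terms contribute at most $C\Psi(\eta)\,\mathbb E\tau$ in expectation.

For $k\ge\tau$, note that $\Delta_k$ never increases and that each occurrence of $\sigma$ multiplies it by at most $1-c_0$. Splitting the letters after $\tau$ into blocks of length $m^2$ gives $\mathbb E\sum_{k\ge\tau}\Delta_k/M_\tau\le C$. These terms contribute at most $C\eta$. Summing over $v$ finishes the proof. □

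*Proof of Theorem 1(a).* Fix $w^*\in\mathcal K$ and put $U_t=\sum_iy_i(t)\|w_i(t)-w^*\|^2$, so that $U_1\le4m$. By convexity, a broadcast does not increase this sum. The optimality condition for the projection in (1) gives
$$2\eta\langle g_t,w^+-w^*\rangle\le y_{i_t}\big(\|w_{i_t}-w^*\|^2-\|w^+-w^*\|^2\big)\le U_t-U_{t+1}. \tag{7}$$
Also $\|w^+-w_{i_t}\|\le\min(2,\eta/y_{i_t})$. Since $f_t$ is convex and 1-Lipschitz,
$$\mathbf{Regret}_j\le\frac{2m}\eta+\sum_{t=1}^T\Big[D_t+\min\big(2,\eta/y_{i_t}(t)\big)\Big].$$
Apply Lemma 4 and (3) with $\eta=1/R_T$. □

### 4.3 Construct the Hard Loss Sequences

Cut the schedule into *episodes*, each ending as soon as its own last $m^2$ letters spell $\sigma$. The episodes are i.i.d. with finite mean length $\mu$. At the start of each one, $c_0\mathbf 1\le y\le m\mathbf 1$.

Let $\tilde y$ evolve like $y$, but reset it to $\mathbf 1$ at the start of every episode. Then $c_0\tilde y\le y\le m\tilde y$.

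Fix a critical learner $v$. Let $Y_e$ be the minimum of $\tilde y_v(t)$ over the rounds of episode $e$ in which $v$ is active, and let $t_e$ be a round attaining it. The $Y_e$ are i.i.d.

**Lemma 5.** *$\Pr(Y_e\le\varepsilon)\ge c\Phi(\varepsilon)$ for all $\varepsilon\in(0,1]$.*

*Proof.* Call round $t$ *low* if $i_t=v$ and $y_v(t)\le c_0\varepsilon$. Since $i_t$ is independent of $y(t)$, (6) and Lemma 3(c) give
$$\liminf_{t\to\infty}\Pr(t\text{ is low})\ge r_v\Pr(mM_\tau\le c_0\varepsilon)\ge c\Phi(\varepsilon).$$
Within an episode, no low round precedes the first round with $i_t=v$ and $\tilde y_v(t)\le\varepsilon$. After that stopping time, the episode ends in conditional expected time at most $m^2/\Pr(\sigma)$. An episode therefore contains at most $C\Pr(Y_e\le\varepsilon)$ low rounds in expectation.

The first $t$ rounds lie within the first $t$ episodes. Compare the two expected counts, divide by $t$, and let $t\to\infty$. □

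**Lemma 6.** *Let $\mathcal K=[-1,1]$, and fix the schedule and a passive rule. Let $\mathcal T\subset\{1,\dots,T\}$ contain at most one round per episode. Suppose $|\xi_t|\le\theta$ for all $t\in\mathcal T$, whatever the losses. Then every learner $j$ satisfies*
$$\mathcal R_j\ge\tfrac12\min\big(|\mathcal T|,\lfloor c_0/(2\theta)\rfloor\big).$$

*Proof.* Let $N$ be the minimum above, and assume $w_0\ge0$ by symmetry. Use $f_t(w)=w$ in the first $N$ rounds of $\mathcal T$, and $f_t\equiv0$ elsewhere.

By passivity and (2), $|x_i-y_iw_0|\le N\theta$ at all times. At the start of every episode, all predictions are thus within $N\theta/c_0\le1/2$ of $w_0$. They remain so up to the start of the selected round of that episode, because only averaging occurs before it.

Each selected round therefore has $w_j(t)\ge-1/2$. It costs at least $1/2$ against the comparator $-1$. □

Put $\delta=1/R_T$ and $n_T=\lfloor T/(2\mu)\rfloor$. With probability tending to one, the first $n_T$ episodes end before round $T$. We also use a consequence of Chebyshev's inequality: a sum of independent $[0,1]$-valued variables whose mean tends to infinity exceeds half its mean with probability tending to one.

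*Proof of Theorem 1(c).* Since $\kappa<1$, we have $T\Phi(\delta)\asymp R_T$. By Lemma 5, with probability tending to one, at least $cR_T$ of the first $n_T$ episodes have $Y_e\le\delta$.

Let $\mathcal T$ consist of the first round $t\le T$ of each episode, if any, with $y_{i_t}(t)\le m\delta$. Then $|\mathcal T|\ge cR_T$. Feasibility alone gives $|\xi_t|\le2m\delta$ on $\mathcal T$. Lemma 6 yields $\mathcal R_j\ge cR_T$. □

These losses are causal, since $f_t$ depends on the schedule only through $i_1,\dots,i_t$.

*Proof of Theorem 1(b).* By Lemma 5, (3) and (4), there is $c_1>0$ such that, with probability tending to one,
$$\sum_{e\le n_T}\min(1,\delta/Y_e)\ge2c_1R_T. \tag{8}$$
If at least $c_1R_T$ of these rounds $t_e$ have $\eta_{t_e}\le\delta$, then Lemma 6 with $\theta=\delta$ proves the bound.

Otherwise, the episodes with $\eta_{t_e}>\delta$ contribute at least $c_1R_T$ to (8). Repeat the loss $f(w)=|w-w^*|$, where $|w^*|\le1/2$ and $|w^*-w_0|\ge1/4$. Only finitely many predictions are reachable with gradients $\pm1$, and we choose $w^*$ outside this set.

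When $v$ is active, it moves in the direction of $w^*$, and the endpoint in that direction is at distance at least $1/2$. Its broadcast does not change its own prediction. Hence
$$f(w_v(t))+f(w_v(t+1))\ge|w_v(t+1)-w_v(t)|\ge\min\big(\tfrac12,\eta_t/y_v(t)\big).$$
Sum over the rounds $t_e$ with $\eta_{t_e}>\delta$, using $y_v(t_e)\le mY_e$. Each loss is counted at most twice, and $f(w^*)=0$. Therefore $\mathbf{Regret}_v\ge c_1R_T/(2m)$.

Finally, let $\eta$ be a deterministic constant. There are finitely many schedules of length $T$, so one $w^*$ serves for all of them. If $\eta>\delta$, the argument just given applies.

If $\eta\le\delta$, then $|w_v(t)-w_0|\le t\delta/c_0\le1/8$ at every episode start $t\le c_0R_T/8$. With probability tending to one there are at least $cR_T$ such starts, all before $T$. Each costs at least $1/8$. □

## 5 Proof of Corollary 1

For a singleton, $Z_{\{v\}}=(a/(a+d_v))^N$, where $N$ counts the activations of $v$ before the first activation of a neighbor. This count is geometric, so
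$$\kappa_{\{v\}}=\frac{\log\big(1+\sum_{u\sim v}r_u/r_v\big)}{\log(1+d_v/a)}. \tag{9}$$
For general $S$, let $k_v$ be the number of neighbors of $v\in S$ outside $S$.

**Lemma 7.** *For every nonempty, connected, proper $S$,*
$$\kappa_S\ge\min_{v\in S:\,k_v>0}\frac{\log\big(1+r(\partial S)/r_v\big)}{\log\big(1+k_v/(a+d_v-k_v)\big)}.$$

*Proof.* Let $s>0$ be smaller than the right side. Put $y_S=\sum_{v\in S}y_v$, $\pi_v=y_v/y_S$ and $q_v=k_v/(a+d_v)$. Activating $v\in S$ multiplies $y_S$ by $1-\pi_vq_v$. Activating a learner outside $S\cup\partial S$ leaves it unchanged.

Kill the process when a learner in $\partial S$ is activated. In conditional expectation, one round then multiplies $y_S^{-s}$ by
$$1-r(\partial S)+\sum_{v\in S}r_v\big[(1-\pi_vq_v)^{-s}-1\big]\le1-r(\partial S)+\max_{v\in S}r_v\big[(1-q_v)^{-s}-1\big]=:\lambda.$$
The inequality uses convexity in $\pi_v$ and $\sum_v\pi_v=1$. Our choice of $s$ makes $\lambda<1$.

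Now $Z_S(\omega)\ge\mathbf 1_SP_\omega\mathbf 1/m$, and reversing a word preserves its probability. Summing over word lengths gives $\mathbb EZ_S^{-s}\le m^s\sum_{k\ge0}\lambda^k<\infty$. Markov's inequality yields $\kappa_S\ge s$. □

We always have $r(\partial S)/r_v\ge k_v/\rho$. If $|S|\ge2$, then also $d_v-k_v\ge1$. Lemma 7 therefore has two consequences:

- If $\rho<a$, then $\kappa_S>1$ for all $S$.
- If $\rho\le a+1$, then $\kappa_S\ge1$ for all $S$ with $|S|\ge2$. The inequality is strict if $\rho<a+1$.

**(i)** By (9), every singleton has exponent 1, while all larger sets have exponent above 1. Thus $\kappa=b=1$ and every learner is critical. Apply Theorem 1(a,b).

**(ii)** By connectivity, some fastest learner has a strictly slower neighbor. Its exponent (9) is below 1, so Theorem 1(a,c) applies. If $\rho\le2$ or $m=2$, only singletons can be minimizers, which gives the formula and $b=1$.

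**(iii)** Let $u$ be the slow learner and $S$ a component of $G-u$, so that $\partial S=\{u\}$. In a schedule without $u$, the breadth-first word of Lemma 2 occurs infinitely often almost surely, and $Z_S(\omega)\to0$. Hence $\Pr(Z_S\le1/2)\to1$ as $r_u\to0$. By Lemma 2 this probability is at most $2^{-\kappa_S}$, so $\kappa_S\to0$.

**(iv)** If $a>\rho_0$, then $\kappa>1$ and Theorem 1(a) applies. If $a\le\rho_0$, make one learner $\rho_0$ times as fast as all the others. Then (9) gives $\kappa\le1$, and Theorem 1(b) rules out $O(\sqrt T)$ for a critical learner. □

**Remark.** Both larger sets and longer chains are needed in Theorem 1. Take a triangle with $a=1$ and rates proportional to $(1,1,s)$, where $0<s\le1/2$. Then $\kappa_{\{1\}}=\kappa_{\{2\}}=\log_3(2+s)<1$, and all sets containing learner 3 have exponent above 1.

The exponent $\kappa_{\{1,2\}}$ is at least 1 at $s=1/2$ and tends to 0 with $s$. It is continuous in $s$, because (5) makes it a locally uniform limit of the continuous functions $\ell(x)/x$. At some $s$ it therefore equals $\kappa_{\{1\}}$, and there $b=2$.

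## 6 Proof of Proposition 1

Continue with zero losses after round $T$. Let $N_t$ be the number of buffered gradients applied in round $t$, and let $s'\ge s$ be the round in which $g_s$ is applied. Both depend only on the schedule.

**Waiting times.** Fix a learner $v$. For each component $S$ of $G-v$, there is a word over $S$ with $Z_S(\omega)\le1/2$. Performing the corresponding broadcasts leaves $v$ with weight at least $m/2\ge1$, from any state. Activating $v$ next empties its buffer. Every learner thus has a fixed word that empties its buffer, so $N_t$ and $s'-s$ have uniformly geometric tails.

**Disagreement.** An update is made only at weight at least 1, so it moves one prediction by at most $\eta N_t$. A broadcast acts on the predictions through the row stochastic matrix
$$\operatorname{diag}(y(t+1))^{-1}P_{i_t}\operatorname{diag}(y(t)).$$
Over the second half of an occurrence of $\sigma\sigma$, the product of these matrices has all entries at least $c_0^2/m$.

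Let $n(s,t)$ be the largest number of disjoint occurrences of $\sigma\sigma$ strictly between rounds $s$ and $t$. By linearity,
$$D_t\le\eta\sum_{s<t}N_s\,(1-c_0^2/m)^{n(s,t)}.$$
The variables $N_s$ and $n(s,t)$ are independent, so the right side has expectation at most $C\eta$.

**Regret.** Let $w^+_{s'}$ be the updated point in round $s'$. Inequality (7), applied to the buffered sums, gives
$$\sum_{s\le T}\langle g_s,w^+_{s'}-w^*\rangle\le2m/\eta.$$
Broadcasts only form convex combinations, so
$$\|w_{i_s}(s)-w^+_{s'}\|\le D_s+\eta\sum_{t=s}^{s'}N_t.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{t=s}^{s'}N_t\le\sum_{t\ge s}\sqrt{\mathbb EN_t^2\,\Pr(s'\ge t)}\le C.$$
Finally, $f_s(w_j(s))-f_s(w^*)\le D_s+\langle g_s,w_{i_s}(s)-w^*\rangle$. The bounds above are uniform over the losses, so $\mathbb E\mathcal R_j\le2m/\eta+C\eta T$. Taking $\eta=T^{-1/2}$ completes the proof. □
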